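\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newproof{proof}{Proof}

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sepa}{sep}

\begin{document}

\begin{frontmatter}
\title{On the conditioning of the $\top$-Stein equation $X=AX^\top B+C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a uniquely solvable $\top$-Stein equation $X=AX^\top B+C$, let $\kappa$ be
the norm of the map $C\mapsto X$ in the Frobenius norm, and let $d$ be the
distance from $(A,B)$ to the complex pairs for which unique solvability fails.
We assume that $\|A\|_2,\|B\|_2\le a$, where $a\ge1$, and allow constants to
depend on $a$ but not on the sizes of the matrices. The first part of the paper
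shows that $\kappa$ is of order $d^{-1}$ when $a=1$, whereas for every $a>1$ the
worst case is exactly of order $d^{-3}$. The second part treats the Stein
equation obtained by substituting the equation into itself. All singular values
of its operator, except possibly one, are at least of order $\kappa^{-2}$, and
this exponent is also sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This article asks how ill conditioned the $\top$-Stein equation
\begin{equation}\label{DTS}
X=AX^\top B+C,\qquad A,B,C,X\in\mathbb{C}^{m\times n},
\end{equation}
can be when its solvability conditions hold with a given margin. Let
$\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A^\top B$, listed with
multiplicity. Lin and Chiang~\cite[Theorem 2.1]{LinChiang} showed that
\eqref{DTS} is uniquely solvable if and only if
\begin{equation}\label{crit}
\lambda_i\ne1\ \mbox{ for all } i,\qquad
\lambda_i\lambda_j\ne1\ \mbox{ for all } i<j.
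\end{equation}
They solve \eqref{DTS} by applying Smith-type iterations to the Stein equation
\begin{equation}\label{DS}
X=AB^\top XA^\top B+C+AC^\top B,
\end{equation}
and they point out that a simple eigenvalue $-1$ is harmless for \eqref{DTS} but
makes \eqref{DS} singular. The solution sets of the two equations are compared
in~\cite{Zhou2011}.

These results are qualitative. Put $\cS(X)=AX^\top B$, so that the operators of
\eqref{DTS} and \eqref{DS} are $I-\cS$ and $I-\cS^2$, and define
\begin{align*}
\kappa&=\|(I-\cS)^{-1}\|,\\
d&=\min\{\max(\|E\|,\|F\|):\ E,F\in\mathbb{C}^{m\times n},\
(A+E)^\top(B+F)\mbox{ violates \eqref{crit}}\}.
\end{align*}
Here $\|\cdot\|$ is the spectral norm of a matrix, or the norm of an operator on
matrices induced by the Frobenius norm $\|\cdot\|_F$. The quantity $\kappa$
governs the perturbation bounds in~\cite{Chiang2013}, and $d$ is the margin in
\eqref{crit}. Two questions arise, and we have found neither in the literature.
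Does $d$ control $\kappa$, whatever the sizes of the matrices? How much is lost,
besides the eigenvalue $-1$, in passing from \eqref{DTS} to \eqref{DS}?

The closest earlier work concerns the Sylvester operator $W\mapsto PW-WQ$.
Varah~\cite{Varah1979} and Demmel~\cite{Demmel1983} compared its smallest
singular value $\sepa(P,Q)$ with the distance $\sepa_\lambda(P,Q)$ to a pair with
a common eigenvalue; see~\cite{Mitchell2023} for a recent account. If a contour
of length $L$ separates the $\varepsilon$-pseudospectra of $P$ and $Q$, then
$\sepa(P,Q)\ge2\pi\varepsilon^2/L$~\cite[Appendix]{Beattie2000}. This quadratic
bound does not answer our first question, for two reasons. The length $L$ can
grow with the dimension. Moreover, for \eqref{DTS} there may be no separating
contour at all, because the spectrum of $A^\top B$ can meet its reciprocal while
$d$ is of order one. Our second question is related to the comparison of the
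Lyapunov operator on symmetric and on skew-symmetric matrices by Byers and
Nash~\cite{ByersNash}.

Throughout the paper we fix $a\ge1$ and assume that
\begin{equation}\label{standing}
\|A\|\le a,\qquad \|B\|\le a,\qquad \mbox{\eqref{DTS} is uniquely solvable.}
\end{equation}
We write $x\lesssim y$ if $x\le cy$ with a constant $c$ that depends only on $a$,
and $x\asymp y$ if $x\lesssim y\lesssim x$. In Section~2 we prove that
\[
d^{-1}\lesssim\kappa\lesssim d^{-3},
\]
that $\kappa\asymp d^{-1}$ if $a=1$, and that the exponent $3$ is attained for
every $a>1$. The examples also show that no bound of the form
$\sepa\ge c\,\sepa_\lambda^2$ holds for matrices of bounded norm with $c$
independent of the dimension. In Section~3 we prove that the second smallest
singular value of $I-\cS^2$ is $\gtrsim\kappa^{-2}$, with equality in order for a
family of $3\times3$ matrices. Section~4 contains concluding remarks.

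\section{Conditioning of the Matrix Equation $X=AX^\top B+C$}

We begin with some notation. The spectrum of a matrix $M$ is $\sigma(M)$.
Singular values are numbered in \emph{increasing} order,
$s_1\le s_2\le\cdots$, with $s_2=\infty$ in dimension one. A square matrix is
called \emph{admissible} if its eigenvalues satisfy \eqref{crit}. By the Schur
decomposition, it is inadmissible exactly when it has an invariant subspace of
dimension one or two on which its determinant is $1$. Let $d_M$ be the distance
from $M$ to the inadmissible matrices. Then $d_{M^H}=d_M$, and truncating singular
value decompositions gives
\begin{equation}\label{pm1}
s_1(I-M)\ge d_M,\qquad s_2(I+M)\ge d_M .
\end{equation}
With \eqref{DTS} we associate
\[
M=A^\top B,\quad \cT(Y)=Y^\top M,\quad b=a^2,\quad
\delta=\min(1,d_M),\quad \mu=s_1(I+M),
\]
and a unit vector $q$ with $\|q^H(I+M)\|=\mu$. Note that $\|M\|\le b$ and
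$\cT^2(Y)=M^\top YM$. By \eqref{pm1}, every matrix $Y$ with $n$ columns satisfies
\begin{equation}\label{offq}
\delta\,\|Y(I-qq^H)\|_F\le\|Y(I+M)\|_F .
\end{equation}
The first lemma reduces both questions to the single matrix $M$.

\begin{Lemma}\label{reduce}
Under \eqref{standing},
\begin{enumerate}
\item $\kappa\asymp\|(I-\cT)^{-1}\|$;
\item $s_j(I-\cS^2)\gtrsim\min(1,s_j(I-\cT^2))$ for $j=1,2$;
\item $d\asymp\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal{U}(Y)=AY$ and $\mathcal{V}(X)=X^\top B$. Then $\cS=\mathcal{UV}$
and $\cT=\mathcal{VU}$, so that
\[
(I-\cS)^{-1}=I+\mathcal{U}(I-\cT)^{-1}\mathcal{V},\qquad
(I-\cT)^{-1}=I+\mathcal{V}(I-\cS)^{-1}\mathcal{U}.
\]
Both inverses have norm at least $1/(1+b)$, and part~1 follows. Next,
$X=(I-\cS^2)X+\mathcal{U}\cT\mathcal{V}X$ and
$(I-\cT^2)\mathcal{V}=\mathcal{V}(I-\cS^2)$. Taking the preimage of a subspace
under $\mathcal{V}$ does not increase its codimension, so part~2 follows from the
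minimax principle.

Perturbations of $A$ and $B$ of size $\varepsilon\le1$ change $M$ by at most
$(2a+1)\varepsilon$. Hence $d\gtrsim\delta$. Replacing both $A$ and $B$ by
$e_1e_1^\top$ shows that $d\le a+1$, so for the converse we may assume that
$d_M\le1/(2b+2)$. Choose $E$ with $\|E\|=d_M$ and $(M+E)V=VW$, where $V$ has one
or two orthonormal columns and $\det W=1$. Since $\|W\|\le b+1$, we have
$s_1(W)\ge1/(b+1)$. Thus $s_1(MV)\ge1/(2b+2)$ and $s_1(BV)\gtrsim1$. The matrix
$\widetilde A^\top=A^\top+EV(BV)^\dagger$ satisfies $\widetilde A^\top BV=VW$ and
$\|\widetilde A-A\|\lesssim d_M$. This proves part~3. \qed
\end{proof}

Approximate eigenvalues $z$ and $1/z$ of $M$ need not make $d_M$ small. The next
lemma shows that they do unless they share an approximate eigenvector.

\begin{Lemma}\label{parallel}
Let $M$ be any admissible matrix, let $z\neq0$, and let $x,x'$ be unit vectors
with $\|(zI-M)x\|\le\varepsilon$ and $\|(z^{-1}I-M)x'\|\le\varepsilon$. Then
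\begin{enumerate}
\item $\|x-\omega x'\|\le2\varepsilon/d_M$ for some $\omega$ with $|\omega|=1$;
\item $|z-z^{-1}|\le2\varepsilon\,(1+\|z^{-1}I-M\|/d_M)$;
\item if $\varepsilon\le d_M/2$, then $s_2(z^{\pm1}I-M)\ge d_M/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We may assume that $x^Hx'\ge0$. If $x\ne x'$, put $V=[x,\ x']$, for which
$s_1(V)=\|x-x'\|/\sqrt2$, and
$E=(V\operatorname{diag}(z,z^{-1})-MV)V^\dagger$. Then $M+E$ is inadmissible and
$\|E\|\le2\varepsilon/\|x-x'\|$. This gives part~1. Part~2 follows from
\[
(z-z^{-1})x=(zI-M)x-(z^{-1}I-M)x'-(z^{-1}I-M)(x-x').
\]
If part~3 failed, we could choose orthogonal $x,x'$ with both residuals at most
$d_M/2$, and part~1 would give $\sqrt2\le1$. \qed
\end{proof}

We now come to the main estimate. Its proof uses two standard devices: the
replacement of a contour by a smooth cutoff, as in the functional calculus of
Dyn'kin~\cite{Dynkin}, and the reduction of a nearly singular matrix to a scalar
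Schur complement, as in a Grushin problem~\cite{SZ}. The additional step is to
use a \emph{holomorphic} cutoff where the pseudospectrum of $M$ overlaps its
reciprocal.

\begin{Lemma}\label{main}
Assume \eqref{standing} and $\mu>0$. Then
\[
(I-\cT^2)^{-1}(Y)=\ell(Y)\,\bar qq^H+\mathcal{E}(Y),
\]
where $\ell$ is a linear functional, $\|\ell\|\lesssim(\mu\delta)^{-1}$ and
$\|\mathcal{E}\|\lesssim\delta^{-3}$.
\end{Lemma}

\begin{proof}
Put $R(z)=(zI-M)^{-1}$ and
\[
s(z)=s_1(zI-M),\qquad t(z)=s_1(I-zM),\qquad r(z)=\min(1,|z^2-1|).
\]
Let $\Sigma=\sigma(M)$ and $\Sigma'$ be the zero sets of $s$ and $t$. By
\eqref{crit} and $\mu>0$, they are disjoint and do not contain $\pm1$. The
operator
\[
\Phi(z):\ Y\mapsto(I-zM^\top)^{-1}YR(z)
\]
has norm $1/(st)$ and satisfies
$(I-\cT^2)\Phi(z)Y=YR(z)+M^\top(I-zM^\top)^{-1}Y$. Taking residues, we obtain
\begin{equation}\label{res}
(I-\cT^2)^{-1}=\sum_{\lambda\in\Sigma}\Res_\lambda\Phi .
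\end{equation}

\emph{Local cutoffs.} Let $\theta=1/(100b)$. Cover the plane by open discs $D_j$
of radius $\theta\delta/(2b)$ whose centers $z_j$ form a square lattice of the
same mesh. Choose a smooth partition of unity $\{\rho_j\}$ subordinate to this
cover, with $|\nabla\rho_j|\lesssim1/\delta$. We shall construct functions
$\chi_j$, holomorphic on $D_j\setminus\{-1\}$, such that
\begin{equation}\label{cut}
|\chi_j|\lesssim\frac{t}{r\delta},\qquad
|1-\chi_j|\lesssim\frac{s}{r\delta}\qquad\mbox{on } D_j .
\end{equation}
The functions $s$ and $t$ are $b$-Lipschitz. If $s(z_j)\ge\theta\delta$, then
$s\gtrsim\delta$ on $D_j$ and we take $\chi_j=0$. If
$s(z_j)<\theta\delta\le t(z_j)$, then $t\gtrsim\delta$ on $D_j$ and we take
$\chi_j=1$.

Call the remaining discs \emph{critical}. On a critical disc,
$s,t\le\frac32\theta\delta$. Hence $1/(2b)\le|z|\le2b$ there, and $z\neq1$ by
\eqref{pm1}. For $z\in D_j\setminus(\Sigma\cup\Sigma')$ write $z_\pm=z^{\pm1}$,
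$s_\pm=s(z_\pm)$ and $R_\pm=R(z_\pm)$. Since $s_-=t/|z|$,
\[
\varepsilon:=\max(s_+,s_-)\le0.03\,\delta,\qquad \varepsilon\asymp\max(s,t).
\]
Let $p_\pm,q_\pm$ be unit singular vectors with
$(z_\pm I-M)p_\pm=s_\pm q_\pm$. Apply Lemma~\ref{parallel} to $M$ and to $M^H$.
It shows that, up to unimodular factors, $p_+$ is within $2\varepsilon/\delta$ of
$p_-$ and $q_+$ is within $2\varepsilon/\delta$ of $q_-$. Together with part~3 of
that lemma, this gives
\begin{equation}\label{rankone}
\|s_\pm R_\pm-p_\pm q_\pm^H\|\le2\varepsilon/\delta,\qquad
\|s_+R_+-\omega s_-R_-\|\le8\varepsilon/\delta
\end{equation}
for some $\omega$ with $|\omega|=1$.

Fix unit vectors $v,w$ with $\|(z_jI-M)v\|=\|w^H(z_jI-M)\|=s(z_j)$. Their
residuals at $z$ are at most $0.03\,\delta$. By Lemma~\ref{parallel}, up to
unimodular factors $v$ is within $0.06$ of $p_-$, and hence within $0.12$ of
$p_+$. The same holds for $w$ and $q_\pm$. Therefore
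\begin{equation}\label{adapted}
|v^H(s_\pm R_\pm)w|\ge0.88^2-0.06>\tfrac12 .
\end{equation}
Define the rational function $f(\zeta)=1/(v^HR(\zeta)w)$ and put
$f_\pm=f(z_\pm)$. Then $|f_\pm|\le2s_\pm$. We claim that
\begin{equation}\label{gap}
|f_+-f_-|\gtrsim r\delta .
\end{equation}
Indeed, $\widetilde M=M+f_+wv^H$ has $d_{\widetilde M}\ge\delta/2$. The vectors
$x_\pm=f_\pm R_\pm w$ satisfy $v^Hx_\pm=1$, so that $\|x_\pm\|\ge1$ and
\[
(zI-\widetilde M)x_+=0,\qquad (z^{-1}I-\widetilde M)x_-=(f_--f_+)w .
\]
Part~2 of Lemma~\ref{parallel}, applied to $\widetilde M$, yields
$|z-z^{-1}|\lesssim|f_+-f_-|/\delta$, which is \eqref{gap}. The bounds on $f_\pm$
extend to all of $D_j$ by continuity. Thus
\[
\chi_j=\frac{f_-}{f_--f_+}
\]
is holomorphic on $D_j\setminus\{-1\}$ and satisfies \eqref{cut}.

\emph{Comparison of neighboring cutoffs.} We show next that
\begin{equation}\label{cocycle}
\|(\chi_j-\chi_k)\Phi\|\lesssim r^{-3/2}\delta^{-2}\qquad\mbox{on } D_j\cap D_k .
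\end{equation}
By \eqref{cut}, $|\chi_j-\chi_k|\lesssim\min(s,t)/(r\delta)$, and so
\begin{equation}\label{first}
\|(\chi_j-\chi_k)\Phi\|\lesssim\frac1{r\delta\max(s,t)} .
\end{equation}
If one of the discs is not critical, then $\max(s,t)\gtrsim\delta$ and
\eqref{cocycle} follows. Otherwise let $v',w',g$ be the counterparts of $v,w,f$
for $D_k$. Then
\[
\chi_j-\chi_k=\frac{g_+g_-}{(f_--f_+)(g_--g_+)}
\left(\frac{f_+}{g_+}-\frac{f_-}{g_-}\right),\qquad
\frac{f_\pm}{g_\pm}=\frac{v'^H(s_\pm R_\pm)w'}{v^H(s_\pm R_\pm)w}.
\]
By \eqref{rankone} and \eqref{adapted}, the difference in parentheses has modulus
$\lesssim\varepsilon/\delta$. Also $|g_+g_-|\,\|\Phi\|\lesssim1$. Hence
\eqref{gap} gives
$\|(\chi_j-\chi_k)\Phi\|\lesssim\varepsilon/(r^2\delta^3)$. The geometric mean of
this bound and \eqref{first} is \eqref{cocycle}.

\emph{Integration.} Put $\chi=\sum_j\rho_j\chi_j$. The function $\chi\Phi$ is
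smooth off $\Sigma\cup\Sigma'\cup\{-1\}$ and vanishes for $|z|>b+1$. As
$\sum_j\bar\partial\rho_j=0$, we have on $D_k$
\[
\|\bar\partial(\chi\Phi)\|
=\Big\|\sum_j(\bar\partial\rho_j)(\chi_j-\chi_k)\Phi\Big\|
\lesssim r^{-3/2}\delta^{-3}.
\]
By \eqref{cut}, $\chi\Phi-\Phi$ is bounded near $\Sigma$ and $\chi\Phi$ is bounded
near $\Sigma'$. Moreover, each $\chi_j$ has at most a simple pole at $-1$, and
$\gamma=\lim_{z\to-1}(z+1)\chi(z)$ satisfies $|\gamma|\lesssim\mu/\delta$. Apply
Green's formula outside small circles around the exceptional points and let the
circles shrink. In view of \eqref{res},
\[
(I-\cT^2)^{-1}=-\gamma\,\Phi(-1)
-\frac1\pi\int_{|z|\le b+1}\bar\partial(\chi\Phi),
\]
where the integral is taken with respect to area. Since $r^{-3/2}$ is locally
integrable, the integral has norm $\lesssim\delta^{-3}$.

If $\gamma=0$, we take $\ell=0$. Otherwise $-1$ lies in a critical disc. Then
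$\mu<\delta$, and by \eqref{pm1} there is a unit vector $p$ with
$\|R(-1)-\mu^{-1}pq^H\|\le1/\delta$. The operator
$-\gamma\Phi(-1):Y\mapsto\gamma R(-1)^\top YR(-1)$ therefore differs from
$Y\mapsto\gamma\mu^{-2}(p^\top Yp)\,\bar qq^H$ by an operator of norm
$\lesssim\delta^{-2}$. Taking $\ell(Y)=\gamma\mu^{-2}p^\top Yp$ completes the
proof. \qed
\end{proof}

The rank-one term in Lemma~\ref{main} is almost annihilated by $I+\cT$. This
leads to a quantitative form of the criterion \eqref{crit}.

\begin{Theorem}\label{cubic}
Under \eqref{standing}, we have $d^{-1}\lesssim\kappa\lesssim d^{-3}$.
\end{Theorem}

\begin{proof}
Perturbations of $A$ and $B$ of size $d\le a+1$ make $I-\cS$ singular and change
it by at most $(2a+d)d$. This gives the lower bound. For the upper bound, suppose
first that $\mu>0$. The matrix $\bar qq^H$ is symmetric, so
$(I+\cT)(\bar qq^H)=\bar qq^H(I+M)$ has Frobenius norm $\mu$. By
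Lemma~\ref{main},
\[
\|(I-\cT)^{-1}\|=\|(I+\cT)(I-\cT^2)^{-1}\|\lesssim\delta^{-1}+\delta^{-3}.
\]
If $\mu=0$, apply this to $(1-\eta)B$ in place of $B$ and let $\eta\downarrow0$.
Lemma~\ref{reduce} finishes the proof. \qed
\end{proof}

For contractions, the lower bound in Theorem~\ref{cubic} gives the true order.

\begin{Theorem}\label{contractive}
If \eqref{standing} holds with $a=1$, then $\kappa\asymp d^{-1}$.
\end{Theorem}

\begin{proof}
For $|z|=1$ put $\varepsilon(z)=\max(s_1(zI-M),s_1(\bar zI-M))$. We first show
that
\begin{equation}\label{circle}
\varepsilon(z)\ge\min(\delta,|z+1|)/16 .
\end{equation}
We may assume that $\varepsilon=\varepsilon(z)\le\delta/2$. Take $x,x'$ as in
Lemma~\ref{parallel}, part~1 of which gives $|x'^Hx|\ge1/2$. The quadratic form
of the positive semidefinite matrix $I-M^HM$ is at most $2\varepsilon$ at $x$ and
at $x'$. Hence $|x'^Hx-(Mx')^HMx|\le2\varepsilon$. Also
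$|(Mx')^HMx-z^2x'^Hx|\le2\varepsilon$, and so $|z^2-1|\le8\varepsilon$. By
\eqref{pm1}, $|z-1|\ge\delta/2$. Since one of $|z\pm1|$ is at least $1$,
\eqref{circle} follows.

Now let $\|Y\|_F=1$ and $\eta=\|(I-\cT)Y\|_F$. By Lemma~\ref{reduce} and
Theorem~\ref{cubic}, it suffices to prove that $\tau:=\sqrt{\eta/\delta}\gtrsim1$.
We may assume that $\eta\le\delta/8$. Let $L=\lfloor1/(4\eta)\rfloor\ge2$ and
\[
W(z)=\sum_{k=0}^L\psi_kz^{-k}YM^k,\qquad \psi_k=\sqrt{2/L}\,\sin(\pi k/L).
\]
Here $\sum\psi_k^2=1$ and $\sum_{k<L}(\psi_{k+1}-\psi_k)^2\lesssim\eta^2$. Write
$\|\cdot\|_{L^2}$ for the root mean square of the Frobenius norm over the unit
circle. By Parseval's identity,
\[
\|W\|_{L^2}\le1,\qquad \|W(zI-M)\|_{L^2}\lesssim\eta,\qquad
\|W-M^\top WM\|_{L^2}\le2\eta .
\]
Since $(I-zM^\top)W=(W-M^\top WM)-M^\top W(zI-M)$, it follows that
$\|\varepsilon W\|_{L^2}\lesssim\eta$.

Let $\Lambda=[\,I-qq^H,\ I+M\,]$. By \eqref{circle} and \eqref{offq},
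respectively,
\begin{align*}
\|W\Lambda\|_F&\lesssim\varepsilon\|W\|_F/(\tau\delta)
&&\mbox{if } |z+1|\ge\tau\delta,\\
\|W\Lambda\|_F&\lesssim\|W(zI-M)\|_F/\delta+\tau\|W\|_F
&&\mbox{if } |z+1|<\tau\delta .
\end{align*}
Thus $\|W\Lambda\|_{L^2}\lesssim\tau$, and by Parseval's identity
$\|YM^k\Lambda\|_F\lesssim\tau$ for some $k\le L$. Put
$Z=\cT^{2k}Y=(M^\top)^kYM^k$. As $\|\cT\|\le1$, we have
$\|Z-Y\|_F\le2L\eta\le1/2$. Writing $\approx$ for equality up to an error of
Frobenius norm $\lesssim\tau$, we also have
\[
Z\approx Z^\top M,\qquad Z\approx M^\top ZM,\qquad ZM\approx-Z,\qquad
Z\approx Zqq^H .
\]
The first three relations give $Z^\top\approx M^\top Z\approx-M^\top ZM\approx-Z$.
The fourth and its transpose then give
$Z\approx(q^\top Zq)\,\bar qq^H=\frac12\big(q^\top(Z+Z^\top)q\big)\,\bar qq^H
\approx0$. Hence $1/2\le\|Z\|_F\lesssim\tau$. \qed
\end{proof}

We now show that the exponent jumps from $1$ to $3$ as soon as $a>1$. The idea is
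to interlace $N^2$ eigenvalues with their negatives at distance about $1/N$, in
such a way that each contributes a residue of size $N$ and these residues do not
cancel. The constants in the next lemma are absolute.

\begin{Lemma}\label{example}
Let $k$ be a sufficiently large odd integer and $N=2^k+1$. There is a real matrix
$P$ of order $N^2+2k$ with $\|P\|\le2$ such that
\begin{enumerate}
\item $\max(s_1(zI-P),s_1(zI+P))\gtrsim1/N$ for all $z\in\mathbb{C}$;
\item $s_1(P\otimes I+I\otimes P)\lesssim N^{-3}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $h=(N-1)/2$, which is even. Let $\langle l\rangle=1+\min(l,N-1-l)$ for
$0\le l<N$, and read indices modulo $N$. Define the weights
$\phi_l=(\langle l\rangle/\langle h-l\rangle)^{1/4}$. Since
$\sum_l\langle l\rangle^{-1/2}\lesssim\sqrt N$ and
$\langle l\rangle+\langle h-l\rangle\ge h$, we have
\begin{equation}\label{weights}
\sum_l\phi_l^{\pm2}\lesssim N,\qquad
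\sum_l\big(\langle l\rangle\langle h-l\rangle\big)^{-1/2}\lesssim1 .
\end{equation}
Let $\Omega e_l=(\phi_{l+1}/\phi_l)e_{l+1}$, so that $\Omega^N=I$ and
$\|\Omega\|\le\sqrt2$. With $r_j=(1+j/N)/8$, set
\[
D=\bigoplus_{j=1}^Nr_j\Omega,\qquad
v=\frac{\phi_0}{\sqrt N}\bigoplus_{j=1}^Ne_0,\qquad
u=\frac1{\phi_h\sqrt N}\bigoplus_{j=1}^Ne_h .
\]
All three have norm at most $1$. For $0\le i<N$, the $(l+i,l)$ entry of
$(zI-r_j\Omega)^{-1}$ is $c_{j,i}\,\phi_{l+i}/\phi_l$, where
$c_{j,i}=z^{N-1-i}r_j^i/(z^N-r_j^N)$. In particular, with $R_D=(zI-D)^{-1}$,
\[
F(z):=u^\top R_Dv=\frac1N\sum_{j=1}^N\frac{z^hr_j^h}{z^N-r_j^N}.
\]
Suppose that $\operatorname{Re}z^N\le0$ or $|z|\ge1/3$. Then
$|z^N-r_j^N|\ge\frac12\max(|z|,r_j)^N$, and hence
$|c_{j,i}|\le16\,\alpha_j^{\langle i\rangle-1}$ with
$\alpha_j=\min(|z|,r_j)/\max(|z|,r_j)$. The numbers $\log r_j$ are at least
$1/(2N)$ apart, so comparison with two geometric series gives
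$\sum_j\alpha_j^p\lesssim N/(1+p)$ for $0\le p\le N$. Consequently,
\[
\|R_Dv\|^2\lesssim\sum_l\frac{\phi_l^2}{\langle l\rangle},\qquad
\|u^\top R_D\|^2\lesssim\sum_l\frac{\phi_l^{-2}}{\langle h-l\rangle},\qquad
\|R_D\|^2\lesssim\sum_l\phi_l^2\sum_l\phi_l^{-2},
\]
where the last bound uses the Frobenius norm of each diagonal block. Using
\eqref{weights}, and taking $p=h$ for $F$, we obtain
\begin{equation}\label{Dbounds}
\|R_D\|\lesssim N,\qquad \|R_Dv\|\lesssim1,\qquad \|u^\top R_D\|\lesssim1,\qquad
|F(z)|\lesssim1/N .
\end{equation}

Next let $\eta=2^{-k}$, and define $Z\in\mathbb{R}^{k\times k}$ by
$Ze_l=e_{l+1}$ for $1\le l<k$ and $Ze_k=\eta e_1$. Then
\[
R_Z:=(zI-Z)^{-1}=\frac1{z^k-\eta}\sum_{i=0}^{k-1}z^{k-1-i}Z^i,\qquad
e_k^\top R_Ze_1=\frac1{z^k-\eta}.
\]
If $\operatorname{Re}z^k\le0$ or $|z|\le1/3$, then
$|z^k-\eta|\ge\frac12\max(|z|,\frac12)^k$, and therefore $\|R_Z\|\le4N$. Put
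\[
P=\bb Z&0&0\\ ve_k^\top&D&0\\ 0&e_1u^\top&Z\eb .
\]
Then $\|P\|\le2$ and
\[
(zI-P)^{-1}=\bb R_Z&0&0\\ R_Dv\,e_k^\top R_Z&R_D&0\\
F(z)\,R_Ze_1e_k^\top R_Z&R_Ze_1\,u^\top R_D&R_Z\eb .
\]
Every block has norm $\lesssim N$ if $|z|\le1/3$ and $\operatorname{Re}z^N\le0$,
and also if $|z|\ge1/3$ and $\operatorname{Re}z^k\le0$. As $N$ and $k$ are odd,
one of $\pm z$ always meets one of these conditions. This proves part~1.

In particular, $\sigma(P)$ and $\sigma(-P)$ are disjoint, so
$(P\otimes I+I\otimes P)^{-1}$ is the sum of the residues of
$(zI-P)^{-1}\otimes(zI+P)^{-1}$ over $\sigma(P)$~\cite{Rosenblum}. The lower left
entry of this Kronecker product is
\[
H(z)=-\frac{F(z)F(-z)}{(z^{2k}-\eta^2)^2}
=\frac1{N^2(z^{2k}-\eta^2)^2}
\sum_{i,j=1}^N\frac{z^{N-1}(r_ir_j)^h}{(z^N-r_j^N)(z^N+r_i^N)} .
\]
The matrix $D$ has $N^2$ distinct eigenvalues. At an eigenvalue $\lambda$ with
$\lambda^N=r_j^N$,
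\[
\Res_\lambda H=\frac1{N^3(\lambda^{2k}-\eta^2)^2}
\sum_{i=1}^N\frac{(r_ir_j)^h}{r_i^N+r_j^N}.
\]
The terms of the sum are positive, and the one with $i=j$ equals $1/(2r_j)\ge2$.
Also $|\lambda|^{2k}\le\eta^4$. For large $k$, each of these residues therefore
has real part at least $\eta^{-4}N^{-3}$, and their sum has real part
$\gtrsim N^3$.

The other eigenvalues of $P$ are the roots of $z^k=\eta$. They lie inside the $k$
sectors $\{1/3\le|z|\le1,\ \operatorname{Re}z^k\ge0\}$, which contain no other
pole of $H$. The boundary of these sectors has length $\lesssim k$. On it,
$|z^{2k}-\eta^2|\ge\eta^2/2$, and $|F(\pm z)|\lesssim1/N$ by \eqref{Dbounds}.
These eigenvalues thus contribute $\lesssim kN^2$ in modulus. Hence
$(P\otimes I+I\otimes P)^{-1}$ has an entry of modulus $\gtrsim N^3$, which proves
part~2. \qed
\end{proof}

Note that Lemma~\ref{example} says that $\sepa_\lambda(P,-P^\top)\gtrsim1/N$ and
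$\sepa(P,-P^\top)\lesssim N^{-3}$. Along this sequence, the ratio
$\sepa_\lambda^2/\sepa$ grows at least like the square root of the dimension.

\begin{Theorem}\label{sharp}
Let $a>1$. For every sufficiently large odd $k$ and $N=2^k+1$, there is a real
matrix $B$ of order $2N^2+4k$ such that $A=I$ and $B$ satisfy \eqref{standing},
with
\[
d\asymp N^{-1},\qquad \kappa\asymp N^3 .
\]
Consequently, for all sufficiently small $\varepsilon>0$, the supremum of $\kappa$
over equations of all sizes that satisfy \eqref{standing} and $d\ge\varepsilon$
is $\asymp\varepsilon^{-3}$.
\end{Theorem}

\begin{proof}
Let $\beta=(a-1)/3$, $\gamma=1+2\beta$ and $Q=\beta P/2$, and put
\[
M_1=\gamma I+Q,\qquad M_2=(\gamma I-Q)^{-1},\qquad B=M=M_1\oplus M_2 .
\]
Then $\|M_1\|\le a$, $s_1(M_1)\ge1+\beta$ and $\|M_2\|\le1/(1+\beta)$. A nearest
inadmissible matrix has eigenvalues $\lambda$ and $1/\lambda$ for some $\lambda$
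with $|\lambda|\ge1$, possibly $\lambda=1$. If $d_M<\beta/(1+\beta)$, the bounds
on $M_1$ and $M_2$ force
\[
s_1(\lambda I-M_1)\le d_M,\qquad s_1(\lambda^{-1}I-M_2)\le d_M .
\]
In particular $|\lambda|\le a+1$. With $z=\lambda-\gamma$, we have
\[
zI-Q=\lambda I-M_1,\qquad zI+Q=-\lambda M_2^{-1}(\lambda^{-1}I-M_2).
\]
Both matrices have $s_1\lesssim d_M$, so part~1 of Lemma~\ref{example} gives
$d_M\gtrsim1/N$. This bound also holds if $d_M\ge\beta/(1+\beta)$. Thus $M$ is
admissible and $d\gtrsim1/N$.

For $Y=\bb0&W\\ W^\top M_1&0\eb$, the only nonzero block of $Y-Y^\top M$ is
\[
W-M_1^\top WM_2=-(Q^\top W+WQ)M_2 .
\]
Part~2 of Lemma~\ref{example} now gives $\kappa\gtrsim N^3$. By
Theorem~\ref{cubic}, $N^3\lesssim\kappa\lesssim d^{-3}\lesssim N^3$. The last
assertion follows because consecutive values of $N$ have ratio at most $4$. \qed
\end{proof}

\section{Comparison with the Stein equation}

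The operator $I-\cS^2$ of \eqref{DS} is singular when $\mu=0$, so no function of
$\kappa$ bounds its smallest singular value away from zero. We show that this
failure is confined to one direction. The reason is that the symmetry
$\pm\sqrt{\lambda_i\lambda_j}$ in the spectrum of $\cT$, found
in~\cite[Lemma 2.2]{LinChiang}, comes from an operator that anticommutes
with~$\cT$.

\begin{Lemma}\label{anti}
Assume \eqref{standing}, let $Y\in\mathbb{C}^{n\times n}$, and put $G=(I+\cT)Y$.
Then
\begin{enumerate}
\item $\min(\mu,\delta)\,\|Y\|_F\lesssim\kappa\|G\|_F$;
\item $\delta\,\|Y\|_F\lesssim\kappa\|G\|_F$ if $q^\top Yq=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Delta(Y)=M^\top Y-YM$. Then $\cT\Delta=-\Delta\cT$, so
$(I-\cT)\Delta(Y)=\Delta(G)$. By Lemma~\ref{reduce},
$\|\Delta(Y)\|_F\lesssim\kappa\|G\|_F$. For $Y_\pm=Y\pm Y^\top$, direct
computation gives
\[
Y_+(I+M)=G+G^\top-\Delta(Y),\qquad Y_-(I-M)=G-G^\top+\Delta(Y).
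\]
Since $\kappa\gtrsim1$, both sides have Frobenius norm $\lesssim\kappa\|G\|_F$.
By \eqref{pm1}, the same bound holds for $\mu\|Y_+\|_F$ and $\delta\|Y_-\|_F$,
which proves part~1. If $q^\top Yq=0$, put $\Pi=qq^H$. Then $\Pi^\top Y_+\Pi=0$,
and the symmetry of $Y_+$ gives
\[
Y_+=Y_+(I-\Pi)+\big(Y_+(I-\Pi)\big)^\top\Pi .
\]
By \eqref{offq}, $\delta\|Y_+\|_F\le2\|Y_+(I+M)\|_F$, and part~2 follows. \qed
\end{proof}

\begin{Theorem}\label{square}
Under \eqref{standing},
\[
s_1(I-\cS^2)\gtrsim\frac{\min(\mu,d)}{\kappa},\qquad
s_2(I-\cS^2)\gtrsim\max\Big(\frac d\kappa,\ d^3\Big)\gtrsim\frac1{\kappa^2}.
\]
Moreover, there are real $3\times3$ equations with $A=I$ and $\|B\|\le3$ for which
$\kappa\to\infty$ and $s_2(I-\cS^2)\asymp\kappa^{-2}$. In these examples $B$ may
be chosen either with the simple eigenvalue $-1$ or with spectral radius less
than $1$.
\end{Theorem}

\begin{proof}
Given $Z\in\mathbb{C}^{n\times n}$, put $Y=(I-\cT)Z$ and
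$G=(I+\cT)Y=(I-\cT^2)Z$. Then
\[
2Z=Y+(I-\cT)^{-1}G .
\]
By Lemma~\ref{anti}, $\min(\mu,\delta)\|Z\|_F\lesssim\kappa\|G\|_F$ for all $Z$,
and $\delta\|Z\|_F\lesssim\kappa\|G\|_F$ on a subspace of codimension at most one.
Hence $s_1(I-\cT^2)\gtrsim\min(\mu,\delta)/\kappa$ and
$s_2(I-\cT^2)\gtrsim\delta/\kappa$. Lemma~\ref{main} gives
$s_2(I-\cT^2)\gtrsim\delta^3$ when $\mu>0$, and the case $\mu=0$ follows by
continuity. The stated inequalities now follow from Lemma~\ref{reduce} and the
bound $d\gtrsim1/\kappa$.

For the examples, let $\varepsilon>0$ be small, let $\nu=1$ or
$\nu=1-\varepsilon^2$, and take
\[
A=I_3,\qquad B=\bb B_0&0\\0&-\nu\eb,\qquad
B_0=\bb0&1\\ \varepsilon-1&2\varepsilon-2\eb .
\]
The eigenvalues $\lambda_1,\lambda_2$ of $B_0$ are complex conjugates of modulus
$\sqrt{1-\varepsilon}$, and $\det(I+B_0)=\varepsilon$. The operator $\cS$ leaves
invariant the three orthogonal subspaces of matrices supported on the leading
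$2\times2$ block, on the two off-diagonal blocks, and on the last diagonal entry.
Its eigenvalues on these subspaces are
\[
\{\lambda_1,\lambda_2,\pm\sqrt{\lambda_1\lambda_2}\},\qquad
\{\pm\sqrt{-\nu\lambda_1},\pm\sqrt{-\nu\lambda_2}\},\qquad\{-\nu\}.
\]
The corresponding determinants of $I-\cS$ are $(4-3\varepsilon)\varepsilon$,
$\varepsilon+O(\varepsilon^2)$ and $1+\nu$. By Cramer's rule,
$\kappa\lesssim1/\varepsilon$. Since $B$ is inadmissible at $\varepsilon=0$, we
have $d\lesssim\varepsilon$, and so $\kappa\asymp1/\varepsilon$.

On the first subspace, $I+\cS$ has determinant $\varepsilon^2$. At
$\varepsilon=0$ its kernel there is spanned by the $2\times2$ matrix of ones.
Three of its four singular values thus stay bounded away from zero, and the
fourth is $\lesssim\varepsilon^2$. On the third subspace, $I+\cS$ equals
$1-\nu\le\varepsilon^2$. Therefore
\[
s_2(I-\cS^2)\le\|I-\cS\|\,s_2(I+\cS)\lesssim\varepsilon^2\asymp\kappa^{-2},
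\]
which matches the lower bound. \qed
\end{proof}

Thus, for coefficients of bounded norm and apart from one direction, the worst
case of passing from \eqref{DTS} to \eqref{DS} is the same as that of forming
normal equations: the norm of the inverse is squared. The choice
$\nu=1-\varepsilon^2$ shows that this loss already occurs in the range where the
Smith-type iterations of~\cite{LinChiang,Zhou2011} converge.

\section{Conclusion}

We have made the solvability conditions of the $\top$-Stein equation quantitative,
with constants that depend only on a bound $a\ge1$ for the norms of the
coefficients. At distance $d$ from the failure of these conditions, the norm of
the solution operator is of order $d^{-1}$ if $a=1$, and its worst case is of
order $d^{-3}$ if $a>1$. The associated Stein equation can be singular in one
direction, and in the others it at most squares this norm. Our examples with the
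exponent $3$ have dimension of order $d^{-2}$. We have not determined the worst
case when the dimension is prescribed to be much smaller than that.

\begin{thebibliography}{99}

\bibitem{LinChiang}
M.~M. Lin, C.-Y. Chiang, On the $\top$-Stein equation $X=AX^\top B+C$,
arXiv:1210.5731 (2012).

\bibitem{Zhou2011}
B.~Zhou, J.~Lam, G.-R. Duan, Toward solution of matrix equation $X=Af(X)B+C$,
Linear Algebra Appl. 435 (2011) 1370--1398.

\bibitem{Chiang2013}
C.-Y. Chiang, A note on the $\top$-Stein matrix equation, arXiv:1305.4243 (2013).

\bibitem{Varah1979}
J.~M. Varah, On the separation of two matrices, SIAM J. Numer. Anal. 16 (1979)
216--222.

\bibitem{Demmel1983}
J.~W. Demmel, A numerical analyst's Jordan canonical form, Ph.D. thesis,
University of California, Berkeley, 1983.

\bibitem{Mitchell2023}
T.~Mitchell, Fast computation of $\sepa_\lambda$ via interpolation-based globality
certificates, Electron. Trans. Numer. Anal. 58 (2023) 402--431.

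\bibitem{Beattie2000}
C.~Beattie, Galerkin eigenvector approximations, Math. Comp. 69 (2000)
1409--1434; arXiv:math/9805028.

\bibitem{ByersNash}
R.~Byers, S.~Nash, On the singular ``vectors'' of the Lyapunov operator, SIAM J.
Algebraic Discrete Methods 8 (1987) 59--66.

\bibitem{Dynkin}
E.~M. Dyn'kin, An operator calculus based on the Cauchy--Green formula, Zap.
Nauchn. Sem. LOMI 30 (1972) 33--39.

\bibitem{SZ}
J.~Sj\"ostrand, M.~Zworski, Elementary linear algebra for advanced spectral
problems, Ann. Inst. Fourier 57 (2007) 2095--2141.

\bibitem{Rosenblum}
M.~Rosenblum, On the operator equation $BX-XA=Q$, Duke Math. J. 23 (1956)
263--269.

\end{thebibliography}

\end{document}
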